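# Corruption During Privatization: Tight Bounds for Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $\alpha$ fraction of $\epsilon$-locally private preference labels is corrupted. Weng, He and Zhou show that alignment suffers a bias of order $\alpha$ if corruption precedes privatization, and of order $\alpha/\epsilon$ if it follows. We ask what happens when corruption occurs *during* privatization: a corrupted annotator may lie to the randomizer, watch its output and stop reporting, but may not forge messages.

In this setting randomized response is suboptimal, and it pays to release the label in installments. With $k$ messages per label, $n$ comparisons and a policy class of log-size $d$, the minimax suboptimality is, for bounded coverage and reward range,

$$
\frac1\epsilon\sqrt{\frac dn}+\alpha+\frac{\alpha}{\epsilon\sqrt{k\,\min\{k,\ \log(e+n\alpha^2/(kd))\}}}
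$$

up to constants, whenever this is at most one. The lower bound covers every interactive protocol. If the adversary can choose its targets in mid-report, the last term becomes $\alpha/(\epsilon\sqrt k)$, which is again tight. As a consequence, one-way functions suffice to obtain the corruption-first rate, with computational privacy, against annotators who send arbitrary messages.

## 1 Introduction

Preference labels for aligning language models may be both privatized and corrupted. Weng, He and Zhou (2025), henceforth WHZ, analyze the two orders in which this can happen. Write $c=c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}$. The corruption term in their bounds is $\alpha$ under corruption-then-LDP (CTL) and $c\alpha$ under LDP-then-corruption (LTC). They work with randomized response (RR), noting that every private mechanism for a binary label reduces to it.

Both orders treat privatization as instantaneous. Now suppose a platform tries to move from LTC to CTL by certifying its randomizer, so that outputs cannot be forged. An annotator can still look at the output and close the window. Ambainis, Jakobsson and Lipmaa (2004) identified this attack. Sun, Imola and He (2026) show that it produces the $1/\epsilon$ amplification by itself in standard one-report histogram mechanisms. We call this third order *corruption-during-LDP* (CDL).

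> **Q1.** Can CDL be cheaper than LTC, even though the annotator sees every message before the learner does?

**Contribution 1.** It can. We release the label as a weakly biased random walk of at most $k$ steps, stopped when its likelihood ratio reaches the privacy budget. A departing annotator then withholds only one small step of information. This divides the LTC penalty by $\sqrt k$ and keeps the order of the statistical term, both offline and online.

> **Q2.** What is the best rate achievable with $k$ messages?

**Contribution 2.** We determine it up to constants. The gain $\sqrt k$ is optimal against an adversary who picks its targets while watching their reports. Under Huber corruption, where the targets are random, one can do better. The optimal gain grows with the sample size, from $\sqrt k$ through roughly $\sqrt{k\log n}$ up to $k$.

> **Q3.** Does this help against annotators who *can* forge messages?

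**Contribution 3.** Commitments and zero-knowledge proofs reduce any annotator to a CDL adversary. One-way functions therefore give the CTL rate against arbitrary annotators, without oblivious transfer or a trusted party.

**Table 1.** Corruption terms, omitting coverage and reward-range factors. The statistical term is $c\sqrt{d/n}$ throughout, and $L^\star=\min\{k,\log(e+n\alpha^2/(kd))\}$.

| Scenario | Source | Corruption term | As $n\to\infty$ |
|---|---|---|---|
| CTL | WHZ | $\alpha$ | $\alpha$ |
| LTC | WHZ | $c\alpha$ | $c\alpha$ |
| Adaptive CDL | Theorems 4.2–4.4 | $\alpha+c\alpha/\sqrt k$ | $\alpha+c\alpha/\sqrt k$ |
| Huber CDL | Theorems 4.2–4.4 | $\alpha+c\alpha/\sqrt{kL^\star}$ | $\alpha+c\alpha/k$ |
| Forged reports, with one-way functions | Theorem 5.1 | $\alpha$ | $\alpha$ |

## 2 Preliminaries

We take $\alpha\in(0,1/2)$ and $\epsilon\in(0,1]$, so that $2/\epsilon\le c\le2.2/\epsilon$. For larger $\epsilon$ we have $c\le 2.2$, and the order affects only constants. The symbol $\lesssim$ hides absolute constants.

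### 2.1 Offline and Online Alignment

A comparison $x=(\tau,\tau')$ consists of two responses to a prompt $s\sim\rho$. Its label $y\in\{\pm1\}$ follows the Bradley–Terry model for an unknown reward $r\in[0,R_{\max}]$:

$$h^\star(x):=\mathbb E[y\mid x]=\tanh\frac{r(\tau)-r(\tau')}2 .$$

There are $n$ comparisons. Offline, both responses come from $\pi_{\rm ref}$. Online, the learner chooses them using past feedback. Let $J(\pi)=\mathbb E_\pi[r(\tau)]$ and $J_\beta(\pi)=J(\pi)-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})$, and let $\pi^\star_\beta$ maximize $J_\beta$. We use the assumptions of WHZ on a finite policy class $\Pi$.

**Assumption 2.1 (Offline).** The class $\Pi$ contains the maximizer of $J_\beta(\pi)-\beta D_{\chi^2}(\pi\|\pi_{\rm ref})$. With $\phi(u)=u+\log u$, for each $\pi\in\Pi$ the function $\beta\phi(\pi/\pi_{\rm ref})$ varies by at most $V_{\max}\ge R_{\max}$ among responses to one prompt.

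**Assumption 2.2 (Online).** We have $\pi_\beta^\star\in\Pi$, and $|\beta\log(\pi/\pi_{\rm ref})|\le V_{\max}$ for all $\pi\in\Pi$.

The corresponding coverage factors are

$$
\kappa(\pi^\star)=e^{2R_{\max}}\frac{V_{\max}}{R_{\max}}\sqrt{\mathbb E_{\pi^\star}\!\Big[\frac{\pi^\star}{\pi_{\rm ref}}\Big]},\qquad
\kappa_{\rm cov}=(V_{\max}+R_{\max})e^{2R_{\max}}\sqrt{C_{\rm cov}}\,\log n .
$$

Here $C_{\rm cov}=\inf_\mu\sup_{\tau,\pi\in\Pi}d^\pi(\tau)/\mu(\tau)$, where $d^\pi$ is the law of the trajectory under $\pi$ and $\mu$ ranges over distributions.

### 2.2 Privacy and Robustness in Alignment

RR outputs a sign with mean $y/c$. Under LTC, that sign is replaced with probability $\alpha$ by a draw from an arbitrary distribution, which may depend on $x$. Under CTL, the replacement is made before RR. We use the following result as a black box.

**Fact 2.3 (WHZ, Theorems 5.2 and 5.4).** Let the labels follow LTC with parameters $\epsilon'>0$ and $\alpha'<1/2$. Each bound below holds with probability at least $1-\delta$.

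* For every comparator $\pi^\star$ there is a $\beta$ such that, under Assumption 2.1, Square$\chi$PO satisfies
$$J(\pi^\star)-J(\hat\pi)\lesssim\kappa(\pi^\star)\,c(\epsilon')\big(\sqrt{\log(|\Pi|/\delta)/n}+\alpha'\big).$$
* Under Assumption 2.2, SquareXPO with a suitable optimism parameter satisfies
$$J_\beta(\pi_\beta^\star)-J_\beta(\hat\pi)\lesssim\kappa_{\rm cov}\,c(\epsilon')\big(\sqrt{\log(|\Pi|n/\delta)/n}+\alpha'\big).$$

We read SquareXPO as minimizing the optimism term *plus* the square loss. Its printed pseudocode has a minus sign.

**Definition 2.4 ($k$-message protocol).** The annotator and the learner exchange finitely many messages from finite sets, in a fixed order. At most $k$ of them are the annotator's. Each of these is drawn by a randomizer from a distribution depending on the input $y$ and the earlier messages. The distribution of a learner's message depends only on the earlier messages.

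Let $Q_y$ be the law of the transcript. The protocol is $\epsilon$-LDP if $e^{-\epsilon}Q_-\le Q_+\le e^\epsilon Q_-$.

**Definition 2.5 (CDL).** The adversary can intervene in two ways. It can replace the input before the protocol starts. It can also *cut* the report: after seeing the randomizer's next message, it withholds that message and ends the exchange. The learner observes the delivered prefix and the fact of the cut.

* *Huber CDL.* Each annotator is corrupted independently with probability $\alpha$. The adversary may intervene freely on corrupted annotators, and on no others.
* *Adaptive CDL.* The adversary watches every report and may intervene on any of them. For each comparison $x$, its probability of intervening is at most $\alpha$.

The adversary's rule may depend on the reward, the protocol, $x$ and $y$. It uses fresh coins for each annotator and does not know the randomizer's future coins.

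**Remark 2.6.** Adaptive CDL contains Huber CDL, which contains CTL. In distribution, a complete private transcript is still a post-processing of one RR bit. That reduction does not apply to CDL, because the adversary must decide whether to cut before it could know this bit.

## 3 Gradual Release: Privacy and Corruption

The learner will turn each report, complete or cut, into a real number $Z$. We call $Z$ a *$(B,b)$-score* if $|Z|\le B$ and $|\mathbb E[Z\mid x]-h^\star(x)|\le b$ for every $x$ and every admissible adversary.

> **Algorithm 1: GradualRR$(k,L)$**, for $1\le L\le\min\{k,c^2\}$
>
> 1. Set $H=\lceil5\sqrt{k/L}\rceil$. Let $\theta$ be the largest power of two not exceeding $\epsilon/(3H)$.
> 2. Send independent signs $w_1,w_2,\dots$ with mean $\theta y$, one at a time. Write $S_t=w_1+\dots+w_t$.
> 3. Stop at the first time $T$ at which $|S_T|=H$ or $T=k$.

The likelihood ratio of a transcript is $\big(\frac{1+\theta}{1-\theta}\big)^{S_T}$, and $\log\frac{1+\theta}{1-\theta}\le3\theta\le\epsilon/H$. Hence GradualRR is $\epsilon$-LDP.

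### 3.1 Linear Score under Adaptive CDL

**Lemma 3.1.** Run GradualRR$(k,1)$, and let $Z$ be the sum of the delivered signs divided by $\mathbb E_{Q_+}[S_T]$. Under adaptive CDL, $Z$ is a $(B,b)$-score with

$$B=216c,\qquad b=\alpha\Big(4+\frac{36c}{\sqrt k}\Big).$$

Neither the protocol nor the score needs to know $\alpha$.

### 3.2 Sine Score under Huber CDL

Set $\omega=\pi/(2H)$ and $N_t=\sin(\omega S_t)/\cos^t\omega$, and let $\mu=\mathbb E_{Q_+}[N_T]$. Define

$$
Z=\begin{cases}N_T/\mu&\text{if the report is complete},\\[2pt] N_{\nu-1}/(\mu\cos^2\omega)&\text{if message }\nu\le T\text{ is withheld}.\end{cases}\tag{1}
$$

**Lemma 3.2.** Run GradualRR$(k,L)$. Under Huber CDL, (1) is a $(B,b)$-score with

$$B=144\,c\,e^{L/4},\qquad b=\alpha\Big(2+\frac{72c}{\sqrt{kL}}\Big).$$

**Implications.** For large $L$, few walks stay inside the barriers for all $k$ steps. Those that do have revealed a long record, of which one withheld step is a small part. The sine score gives these rare walks exponentially large weight. A Huber adversary cannot concentrate on them, because its targets are fixed before their walks begin.

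### 3.3 Limits of Every Protocol

Fix $m\in(0,1/2]$. Let $O_+$ and $O_-$ be the laws of what the learner receives when the true label has mean $+m$ and $-m$, respectively. The adversary may act differently in the two cases. Let $\mathcal K$ be the larger of $D_{\rm KL}(O_+\|O_-)$ and $D_{\rm KL}(O_-\|O_+)$.

**Lemma 3.3.** The following hold for every $k$-message $\epsilon$-LDP protocol.

1. Without corruption, $\mathcal K\le8m^2/c^2$.
2. If $m\le\alpha$, a Huber adversary can make $\mathcal K=0$.
3. If $j\in\{1,\dots,k\}$ and $m\le c\alpha/(10\sqrt{kj})$, a Huber adversary can make $\mathcal K\le8\cdot3^{-j}m^2/c^2$. For $j=k$ it can make $\mathcal K=0$.
4. If $m\le c\alpha/(4\sqrt k)$, an adaptive adversary can make $\mathcal K=0$.

Parts 1 and 2 are standard. Parts 3 and 4 must do more than bias one estimator, since the learner could use the pattern of cuts to undo the bias. In one case the adversary cuts when the learner's posterior mean would move up, and in the other case when it would move down. The posterior mean is a martingale, and this makes the two patterns of cuts identical.

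The cost of the attack is the *length* of the posterior's path, whereas privacy limits only its *range*. The adaptive adversary pays the expected length, which is at most $\sqrt k/c$. The Huber adversary must pay on every path that the learner is likely to encounter among its samples.

## 4 Private and Robust Alignment: CDL

Any score can be passed to an algorithm designed for LTC.

**Lemma 4.1.** Let $Z$ be a $(B,b)$-score with $B\ge2$ and $0<b<B/4$. Draw $z\in\{\pm1\}$ with mean $Z/B$. Then $z$ is distributed as an LTC label with $c(\epsilon')=B$ and $\alpha'=2b/B$.

Define

$$
\mathsf{Rate}(d)=c\sqrt{\frac dn}+\alpha+\frac{c\alpha}{\sqrt{kL^\star}},\qquad
L^\star=\begin{cases}\min\big\{k,\ \log\big(e+\frac{n\alpha^2}{kd}\big)\big\}&\text{under Huber CDL},\\ 1&\text{under adaptive CDL}.\end{cases}
$$

> **Algorithm 2: Gradual$\chi$PO (offline) and GradualXPO (online)**
>
> 1. Collect each label by GradualRR$(k,\min\{L^\star,c^2\})$.
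> 2. Compute the sine score under Huber CDL, or the linear score under adaptive CDL.
> 3. Round it as in Lemma 4.1 and pass it to Square$\chi$PO or SquareXPO, run with parameter $\epsilon'$.

### 4.1 Offline Setting

**Theorem 4.2.** Let $d=\log(|\Pi|/\delta)$. In either CDL model, for every comparator $\pi^\star$ there is a $\beta$ such that, under Assumption 2.1 and with probability at least $1-\delta$, Gradual$\chi$PO satisfies

$$J(\pi^\star)-J(\hat\pi)\lesssim\kappa(\pi^\star)\,\mathsf{Rate}(d).$$

### 4.2 Online Setting

**Theorem 4.3.** Let $d=\log(|\Pi|n/\delta)$ and $\beta>0$. In either CDL model, under Assumption 2.2 and with probability at least $1-\delta$, GradualXPO with a suitable optimism parameter satisfies

$$J_\beta(\pi^\star_\beta)-J_\beta(\hat\pi)\lesssim\kappa_{\rm cov}\,\mathsf{Rate}(d).$$

### 4.3 Lower Bound

**Theorem 4.4.** Fix either CDL model and positive integers $n,d,k$. There is a family of $2^d$ instances with the following property. Consider any offline or online learner, which may choose a new $k$-message $\epsilon$-LDP protocol for each comparison using all past observations. For some instance and adversary, with probability at least $1/4$,

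$$J(\pi^\star)-J(\hat\pi)\ge\frac1{120}\min\{1,\mathsf{Rate}(d)\},$$

where $\pi^\star$ maximizes $J$. The regularized gap satisfies the same bound minus $\beta\log2$.

For every $\beta$, each of Assumptions 2.1 and 2.2 holds on the whole family with a class of size $2^d$. Moreover, $R_{\max}=V_{\max}=2$, $\mathbb E_{\pi^\star}[\pi^\star/\pi_{\rm ref}]=2$ and $C_{\rm cov}\le2$.

For bounded coverage and reward range, Theorem 4.2 is therefore tight up to constants. Theorem 4.3 is tight up to logarithmic factors when $\beta$ is small.

**Improvement over the prior art.** At $k=1$ the rate is the LTC rate, so certifying a one-shot randomizer gains at most a constant. Additional messages have three effects.

* The CTL rate is attained at all sample sizes if and only if $k\gtrsim1/\epsilon^2$.
* Under Huber CDL, the limiting error is $O(\alpha)$ if and only if $k\gtrsim1/\epsilon$.
* For $k\le1/\epsilon$, the limiting errors under adaptive and Huber CDL differ by a factor of order $\sqrt k$, as long as both are below one.

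## 5 Private and Robust Alignment: Forged Reports

We now let a corrupted annotator send arbitrary messages, as in LTC, and give it unlimited computing power. Let $\lambda$ be a security parameter. Following Mironov et al. (2009), a protocol is *computationally $\epsilon$-LDP* if every polynomial-size learner, honest or not, satisfies

$$\Pr[\text{output }1\mid y]\le e^\epsilon\Pr[\text{output }1\mid -y]+\mathrm{negl}(\lambda).$$

**Theorem 5.1.** Suppose that one-way functions secure against polynomial-size circuits exist. For every $\epsilon$ there is a polynomial-time, computationally $\epsilon$-LDP protocol with the following property for all large $\lambda$. If each annotator is independently replaced by an arbitrary one with probability $\alpha$, the learner obtains a $(216c,\,41\alpha)$-score. Consequently, Theorems 4.2 and 4.3 hold with the CTL rate $c\sqrt{d/n}+\alpha$.

**Remark 5.2.** The cryptographic compiler is that of Goldreich, Micali and Wigderson (1987). Applied to RR it leaves the bias at order $c\alpha$, because it cannot prevent cuts. The gain comes from applying it to GradualRR.

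## 6 Conclusion

The CTL and LTC rates are the two ends of a tradeoff governed by the number of messages per label. We determined this tradeoff, including its dependence on the sample size and on when the adversary picks its targets.

We did not optimize the coverage and reward-range factors, and the choice of $L^\star$ under Huber CDL uses $\alpha$. The lower bound assumes an adversary who can interpret the messages, so it does not constrain protocols that hide them cryptographically. The corresponding tradeoff for rankings of many responses remains open.

## A Detailed Related Work

**Privacy and corruption.** Cheu et al. (2019) prove the $\alpha/\epsilon$ lower bound for non-interactive protocols with forged reports. Zhou and Zhang (2024) separate CTL from LTC for means and bandits. Zhou et al. (2025) introduce Square$\chi$PO, and WHZ sharpen its analysis and treat the online setting. With honest parties, non-interactive RR is optimal for binary inputs in great generality (Kairouz et al., 2015). Our results show that this optimality fails under cuts.

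**Verifiable randomization and dropouts.** Ambainis et al. (2004) prevent selective halting by hiding the outcome from the respondent, in their main protocol through oblivious transfer. That protocol uses fewer rounds than Theorem 5.1 and gives statistical privacy, but it relies on the Diffie–Hellman assumption. Ours hides nothing from the annotator. Bell-Clark et al. (2026) give recent verifiable protocols, and Sun et al. (2026) quantify dropout attacks on one-report histogram mechanisms. We know of no earlier tradeoff between the number of messages and dropout error under LDP.

**Gradual release and fair coin flipping.** Revealing a bit through many weakly biased coins, so that quitting early gains little, is an idea of Luby et al. (1983). Our stopping rule is Wald's sequential probability ratio test, and the trigonometric martingales are classical tools for gambler's ruin. Koufogiannis et al. (2015) and Pan (2024) use gradual release to relax a privacy budget over time.

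In coin flipping, majority gives bias $O(1/\sqrt k)$ (Awerbuch et al., 1985). A martingale argument shows that this is optimal against unbounded fail-stop adversaries (Cleve and Impagliazzo, 1993). With oblivious transfer the optimum is $\Theta(1/k)$ (Cleve, 1986; Moran et al., 2009).

Lemma 3.1 adapts the majority idea, and Lemma 3.3 borrows the martingale viewpoint. Our problem differs in two ways. The lower bound must match entire distributions, including the cuts. The score may also be exponentially large, which permits a gain of $k$ without cryptography. A logarithmic benefit from large samples also appears in Gaussian mean estimation with adversarially missing data (Ma et al., 2024).

## B Missing Proofs for Section 3

We first record two properties of Algorithm 1. Since $L\le k$, we have $5\sqrt{k/L}\le H\le6\sqrt{k/L}$. Together with $\epsilon/(6H)<\theta\le\epsilon/(3H)$ and $L\le c^2$, this gives

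$$k\theta\ge\frac{\sqrt{kL}}{18c},\qquad k\theta^2\le\frac{\epsilon^2L}{225}<0.03.\tag{2}$$

Let $P$ be the law of the stopped walk with unbiased steps. Then

$$\frac{dQ_y}{dP}=(1-\theta^2)^{T/2}\Big(\frac{1+\theta}{1-\theta}\Big)^{yS_T/2}\in\big[0.97e^{-1/2},\,e^{1/2}\big]\subset\big[\tfrac12,2\big].\tag{3}$$

### B.1 Detailed Proof of Lemma 3.1

Let $\mu_0=\mathbb E_{Q_+}S_T=\theta\,\mathbb E_{Q_+}T$. Kolmogorov's inequality gives $P(T<k)\le k/H^2\le1/25$. By (3), $Q_+(T<k)\le2/25$, so $\mu_0\ge k\theta/2$. By (2), $|Z|\le H/\mu_0\le216c$.

Fix $x$, and let $y'$ be the input actually used. Then $|\mathbb Ey'-h^\star(x)|\le2\alpha$. For the analysis, continue the walk until $T$ even after a cut. By symmetry, $\mathbb ES_T=\mu_0\mathbb Ey'$.

If message $\nu$ is withheld, then

$$S_T-\mu_0Z=w_\nu+(S_T-S_\nu).$$

Given everything up to the cut, the last term has conditional mean at most $k\theta$ in absolute value. Without a cut, $S_T=\mu_0Z$. Cuts have probability at most $\alpha$, so

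$$|\mathbb EZ-h^\star(x)|\le2\alpha+\frac{\alpha(1+k\theta)}{\mu_0}\le4\alpha+\frac{2\alpha}{k\theta}\le\alpha\Big(4+\frac{36c}{\sqrt k}\Big).\qquad\blacksquare$$

### B.2 Detailed Proof of Lemma 3.2

Let $q=\tan\omega$ and $M_t=\cos(\omega S_t)/\cos^t\omega$. Since $H\ge5$, we have $\pi/(2H)\le q\le2/H$. Hence

$$q\ge\tfrac14\sqrt{L/k},\qquad kq^2\le L/4.\tag{4}$$

The angle-addition formulas give

$$N_t=N_{t-1}+qw_tM_{t-1},\qquad M_t=M_{t-1}-qw_tN_{t-1}.\tag{5}$$

Combining them and using $w_t^2=1$ yields

$$\frac{N_{t-1}}{\cos^2\omega}=(1+q^2)N_{t-1}=N_t-qw_tM_t.\tag{6}$$

For $t\le T$ we have $M_t\ge0$, with equality when $|S_t|=H$. By (5), $M_{t\wedge T}$ is a $P$-martingale with mean one.

**Signal.** For every stopping time $\nu\le T$, (5) gives

$$\mathbb E_{Q_y}N_\nu=y\,\theta q\sum_{t=1}^k\mathbb E_{Q_y}\big[M_{t-1}\mathbf 1\{t\le\nu\}\big].\tag{7}$$

For $t\le k$ we have $M_{t-1}\mathbf 1\{t\le T\}=M_{(t-1)\wedge T}$, because a walk that stops before time $k$ is at a barrier. By (3), each summand in (7) is therefore at least $1/2$ when $\nu=T$. With (2) and (4),

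$$\mu\ge\frac{k\theta q}2\ge\frac{L}{144c}.\tag{8}$$

**Range.** We have $|N_t|\le(1+q^2)^{t/2}$. In both cases of (1), therefore,

$$|\mu Z|\le(1+q^2)^{(k+1)/2}\le e^{kq^2}\le e^{L/4}.$$

Together with (8), this gives the stated $B$.

**Bias.** By symmetry, an honest annotator has $\mathbb E[Z\mid y]=y$.

For a corrupted annotator, condition on the true label and the adversary's coins, and let $y$ now denote the input used. Let $\nu$ be the index of the withheld message, or $T$ if there is none. The decision to withhold message $t$ depends only on $w_1,\dots,w_t$, so $\nu$ is a stopping time. By (6),

$$\mu Z=N_\nu-\mathbf 1\{\text{cut}\}\,qw_\nu M_\nu.$$

The summands in (7) are nonnegative, so $|\mathbb E_{Q_y}N_\nu|\le|\mathbb E_{Q_y}N_T|=\mu$. By (3) and optional stopping, $\mathbb E_{Q_y}M_\nu\le2$. Thus

$$|\mathbb EZ|\le1+\frac{2q}\mu\le1+\frac4{k\theta}\le1+\frac{72c}{\sqrt{kL}}.$$

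Corruption has probability $\alpha$ independently of $(x,y)$, and $|h^\star|\le1$. This gives the stated $b$. $\blacksquare$

### B.3 Detailed Proof of Lemma 3.3

Let $Q=(Q_++Q_-)/2$. Expectations in this proof are under $Q$. For a prefix $v$ of length $t$, put

$$X_t=\frac{Q_+(v)-Q_-(v)}{Q_+(v)+Q_-(v)}.$$

This is a $Q$-martingale with $X_0=0$, and privacy gives $|X_t|\le1/c$. It does not move at the learner's messages, so at most $k$ increments $\Delta_t=X_t-X_{t-1}$ are nonzero.

The subscript $\infty$ denotes a final value. An honest report whose label has mean $\pm m$ has law $(1\pm mX_\infty)Q$. For a process $Y$ starting at zero, let $Y_t^\uparrow$ and $Y_t^\downarrow$ be its total upward and downward movement up to time $t$. Thus $Y=Y^\uparrow-Y^\downarrow$.

We specify cuts through *survival weights*. These are nonincreasing processes $s_t\in[0,1]$, determined by the prefix, with $s_0=1$, that change only at the annotator's messages. On seeing message $t$, the adversary delivers it with probability $s_t/s_{t-1}$. The probability of delivering a prefix is then its uncut probability multiplied by $s_t$.

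**Part 1.** Bounding KL divergence by $\chi^2$ divergence and using $1\pm mX_\infty\ge1/2$, we get $\mathcal K\le2\,\mathbb E(2mX_\infty)^2\le8m^2/c^2$.

**Part 2.** Corrupted annotators use a fresh input with mean $\mp(1-\alpha)m/\alpha$ and never cut. In both cases the overall input has mean zero.

**Part 3.** We proceed in three steps.

*Step 1: long paths are rare.* Let $\ell_t=\sum_{i\le t}|\Delta_i|$ and $V=\sqrt{7kj}/c$. We claim that

$$Q(\ell_\infty>V)\le3^{-j}\,\mathbf 1\{j<k\}.\tag{9}$$

For $j=k$ this follows from $\ell_\infty\le2k/c<V$.

Otherwise, divide time into consecutive blocks, closing a block as soon as its sum of $c^2\Delta_t^2$ reaches $3$. Since $c^2\Delta_t^2\le4$, each closed block has sum below $7$. After any stopping time, the remaining sum has conditional mean at most $1$, because the increments are orthogonal and $|cX|\le1$. By Markov's inequality, each new block closes with conditional probability at most $1/3$.

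If $\ell_\infty>V$, Cauchy–Schwarz gives $\sum_tc^2\Delta_t^2>7j$, so at least $j$ blocks close. This proves (9).

*Step 2: the attack.* Let $Y$ be $X$ stopped at the first time $\sigma$ with $\ell_\sigma>V$, if there is one. Put $W=\alpha/(2m(1-\alpha))$. On every path,

$$Y^\uparrow_\infty+Y^\downarrow_\infty\le V+\frac2c\le\frac{5\sqrt{kj}}c\le W.$$

Corrupted annotators use a fresh uniform input, so their uncut transcripts have law $Q$. In the two cases they use the survival weights

$$s_t^+=1-Y_t^\uparrow/W,\qquad s_t^-=1-Y_t^\downarrow/W.$$

These are valid by the preceding bound, and $s^+_t-s^-_t=-Y_t/W$.

*Step 3: comparing the observations.* The probability of a cut just after a prefix $v$ of length $t-1$ is

$$\alpha\,Q(v)\,\mathbb E[s^\pm_{t-1}-s^\pm_t\mid v].$$

It is the same in the two cases because $Y$ is a martingale.

On complete transcripts, $O_\pm=[(1-\alpha)(1\pm mX_\infty)+\alpha s_\infty^\pm]\,Q$. By the choice of $W$,

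$$O_+-O_-=2m(1-\alpha)(X_\infty-Y_\infty)\,Q,\qquad O_\pm\ge\tfrac12(1-\alpha)\,Q.$$

Hence $\mathcal K\le8m^2\,\mathbb E(X_\infty-Y_\infty)^2$. The difference $X_\infty-Y_\infty$ vanishes unless $\sigma$ occurs. Given the history up to $\sigma$, its second moment is at most $1/c^2$. Now (9) proves Part 3.

**Part 4.** The adversary leaves the input unchanged. Let

$$\Lambda_t=\log\frac{1+mX_t}{1-mX_t},\qquad s^+_t=e^{-\Lambda_t^\uparrow},\qquad s^-_t=e^{-\Lambda_t^\downarrow}.$$

Then $(1+mX_t)s_t^+=(1-mX_t)s_t^-$. Every prefix is therefore delivered with the same probability in both cases, which implies $O_+=O_-$.

It remains to check the budget. We have $|\Lambda_t-\Lambda_{t-1}|\le\frac83m|\Delta_t|$ and $\mathbb E\ell_\infty\le(k\,\mathbb E\sum_t\Delta_t^2)^{1/2}\le\sqrt k/c$. The probability of a cut is thus

$$\mathbb E\big[(1\pm mX_\infty)(1-s_\infty^\pm)\big]\le\frac32\cdot\frac83\,m\,\mathbb E\ell_\infty\le\frac{4m\sqrt k}c\le\alpha.\qquad\blacksquare$$

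## C Missing Proofs for Section 4

### C.1 Detailed Proof of Lemma 4.1

Write $\mathbb E[Z\mid x]=h^\star(x)+\xi(x)$ with $|\xi|\le b$. Put $g=h^\star/B+\xi/(2b)$, so that $|g|\le1$. Then

$$\mathbb E[z\mid x]=\frac{h^\star(x)+\xi(x)}B=(1-\alpha')\frac{h^\star(x)}{B}+\alpha'g(x).$$

This is the mean of an LTC label whose bad distribution has mean $g(x)$. The law of a sign is determined by its mean. $\blacksquare$

### C.2 Detailed Proof of Theorems 4.2 and 4.3

The scores of Lemmas 3.1 and 3.2 satisfy $B\ge2$ and $b<B/4$, because $\alpha<1/2$ and $c\ge1$. By Lemma 4.1 and Fact 2.3, it suffices to show that $B\sqrt{d/n}+b\lesssim\mathsf{Rate}(d)$. Under adaptive CDL this is immediate from Lemma 3.1.

Under Huber CDL, let $L=\min\{L^\star,c^2\}$. If $L=L^\star$, then $b\lesssim\mathsf{Rate}(d)$ directly. If $L=c^2$, then $b\le74\alpha$.

For the remaining term, put $u=n\alpha^2/(kd)$, so that $B\lesssim c(e+u)^{1/4}$. If $u\le e$, then $B\lesssim c$. If $u>e$, then $L^\star\le\log(2u)\le\sqrt{2u}$, and

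$$B\sqrt{\frac dn}\lesssim c\sqrt{\frac dn}\,u^{1/4}\lesssim c\sqrt{\frac dn}\sqrt{\frac u{L^\star}}=\frac{c\alpha}{\sqrt{kL^\star}}.\qquad\blacksquare$$

### C.3 Detailed Proof of Theorem 4.4

**Instances.** Take $d$ equally likely prompts, each with responses $\pm1$, and let $\pi_{\rm ref}$ be uniform. For $v\in\{\pm1\}^d$, response $v_s$ to prompt $s$ has reward $\gamma=2\operatorname{artanh}m\in[2m,\log3]$. The other response has reward zero. A comparison of distinct responses has label mean $\pm m$.

For either assumption, let $\Pi$ consist of the $2^d$ regularized optimal policies. Their implicit reward differences equal the true ones, and in the online case $|\beta\log(\pi/\pi_{\rm ref})|\le\gamma$. Every policy has $\pi/\pi_{\rm ref}\le2$. The stated parameter values follow.

**Indistinguishability.** On comparisons of distinct responses, the adversary applies Lemma 3.3 to the protocol in use. On the others it does nothing.

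Suppose that $v$ and $v'$ differ at one prompt. This prompt appears with probability $1/d$ in each round, whatever the past. By the chain rule, the KL divergence between the learner's two histories is at most $n/d$ times the bound on $\mathcal K$. It is at most $0.08$ for each of the following choices of $m$, capped at $1/2$.

* Take $m=\frac c{10}\sqrt{d/n}$ and use Part 1.
* Take $m=\alpha$ and use Part 2.
* Under Huber CDL, take $j=\lceil L^\star\rceil$ and $m=c\alpha/(10\sqrt{kj})$, and use Part 3. If $j=k$, the divergence is zero. Otherwise $3^j\ge e+u$, where $u=n\alpha^2/(kd)$, and the divergence is at most $0.08\,u\,3^{-j}\le0.08$.
* Under adaptive CDL, take $m=c\alpha/(4\sqrt k)$ and use Part 4.

Use the largest applicable choice. Since $j\le2L^\star$, it satisfies $m\ge\min\{1/2,\mathsf{Rate}(d)/45\}$.

**Suboptimality.** By Pinsker's inequality, neighboring instances give histories within total variation distance $0.2$. Let $F\in[0,1]$ be the probability that $\hat\pi$ chooses the worse response to a random prompt. Pairing neighbors at each prompt, as in Assouad's lemma, shows that the average of $\mathbb EF$ over $v$ is at least $(1-0.2)/2=0.4$.

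For some $v$, therefore, $\Pr(F\ge0.2)\ge1/4$. On this event,

$$J(\pi^\star)-J(\hat\pi)=\gamma F\ge0.4m\ge\frac1{120}\min\{1,\mathsf{Rate}(d)\}.$$

Finally, $J_\beta(\pi^\star_\beta)\ge J(\pi^\star)-\beta\log2$ and $J_\beta(\hat\pi)\le J(\hat\pi)$, which gives the regularized bound. $\blacksquare$

## D Missing Proofs for Section 5

### D.1 Detailed Proof of Theorem 5.1

One-way functions provide two tools.

* **Commitments** that are computationally hiding and, except with negligible probability over the receiver's first message, can be opened to at most one value (Naor, 1991; Håstad et al., 1999).
* **Proofs for NP** with an efficient prover, perfect completeness, negligible soundness error against unbounded provers, and auxiliary-input computational zero knowledge (Goldreich et al., 1991).

**Protocol.** Use the parameters of GradualRR$(k,1)$ with $k=\lceil c^2\rceil$, and write $\theta=2^{-p}$. Fix $f:\{0,1\}^{p+1}\to\{\pm1\}$ equal to $1$ on exactly $2^p+1$ strings, so that its mean is $\theta$.

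The annotator commits to $y$ and to independent uniform strings $a_1,\dots,a_k\in\{0,1\}^{p+1}$. In round $t\le T$, the learner sends a fresh uniform string $a'_t$. The annotator sends $w_t=y\,f(a_t\oplus a'_t)$ and proves in zero knowledge that this agrees with the commitments.

If a message is missing or a proof fails, the learner ends the exchange and treats the current sign as withheld. It then computes the linear score.

**Privacy.** Replace the at most $k$ sequential proofs by simulations. Then replace the commitments, which are never opened, by commitments to zeros. Each change is computationally indistinguishable.

In the resulting experiment, $a_t$ is uniform and independent of $a'_t$ and of the earlier messages, even if the learner cheats. The signs therefore have law $Q_y$. The learner's view can be generated from $(w_1,\dots,w_T)$ without $y$. Privacy of GradualRR now gives computational $\epsilon$-LDP.

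**Robustness.** An honest annotator runs GradualRR exactly. For a corrupted annotator, except with negligible probability, the commitments have at most one opening and no false statement is accepted. If there is no opening, the report is cut at the first sign.

Otherwise, an input $y'$ and the strings $a_t$ are fixed before any $a'_t$ is drawn. The only sign that can be accepted in round $t$ is $y'f(a_t\oplus a_t')$, which has conditional mean $\theta y'$ given the past.

A CDL adversary can simulate this interaction. On seeing the randomizer's next sign, it draws $a'_t$ uniformly among the strings producing that sign. It then runs the annotator and the verifier, and cuts if the verifier rejects. The real score and this adversary's score are within negligible total variation distance.

By Lemma 3.1 and $k\ge c^2$, the bias is at most $40\alpha+432c\,\alpha\cdot\mathrm{negl}(\lambda)$. This is at most $41\alpha$ for large $\lambda$. Lemma 4.1 and Fact 2.3 give the alignment bounds. $\blacksquare$
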